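# The asymptotic null law of the likelihood ratio test of linearity against convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the likelihood ratio test of a linear regression function against a convex one, with $n$ equally spaced design points and standard normal errors. We show that the null statistic is asymptotically normal, with mean $\sim0.4411\ldots\log n$ and variance $\sim1.232\ldots\log n$. Both constants are given explicitly in terms of ${}_2F_1(\frac13,-\frac13;1;-t)$. This determines the limit law of the chi-bar-square weights and the leading term of the statistical dimension of the cone of convex sequences. The normal limit also holds for i.i.d. errors with a moment of order larger than two, and for a trimmed goodness-of-fit statistic based on the integrated empirical measure. For convexity of higher order we prove the same limit theorems, but do not evaluate the constants.

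## 1. Introduction

### 1.1. Scope and summary

Hwang and Kuriki (2024) constructed quadratic goodness-of-fit statistics from $m$-fold integrated empirical measures and found their limit laws explicitly. The cases $m=1,2$ correspond to the cumulative chi-square tests of Hirotsu (1986), which are aimed at monotone and at convex alternatives. The likelihood ratio tests against these alternatives are governed by the same processes. To our knowledge, their null laws have been explicit only for $m=1$. We solve the asymptotic problem for $m=2$.

**The tests.** Let $y_i=\theta_i+Z_i$ for $1\le i\le n$, and let $\nabla$ be the difference operator. For fixed $m\ge1$, consider $H_0:\nabla^m\theta=0$ against $H_1:\nabla^m\theta\ge0$. With standard normal errors, twice the log-likelihood ratio is
$$T_n^{[m]}=\min_{H_0}\|y-\theta\|^2-\min_{H_1}\|y-\theta\|^2 .$$
Let $K_n^{[m]}$ be the number of knots of the fit $\hat\theta$ under $H_1$, that is, of nonzero entries of $\nabla^m\hat\theta$. Under $H_0$, given $K_n^{[m]}=k$, the statistic is $\chi^2_k$ (Kudô, 1963). The null law is therefore determined by the *chi-bar-square weights* $\mathbb P(K_n^{[m]}=k)$.

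For $m=1$, exchangeability gives $\mathbb Ez^{K_n^{[1]}}=\prod_{2\le j\le n}(z+j-1)/j$ (Miles, 1959). The cone of convex sequences has no such symmetry, and its weights are obtained in practice by simulation (Meyer, 2003).

**Contributions of this paper.** We first establish the form of the limit law for all orders.

**Theorem 1.1.** *For each $m\ge1$ there are constants $c_m>0$ and $v_m\ge2c_m$ such that, under $H_0$ with i.i.d. $N(0,1)$ errors,*
$$\mathbb ET_n^{[m]}=\mathbb EK_n^{[m]}=2c_m\log n+O\bigl((\log\log n)^2\bigr),\qquad \operatorname{Var}T_n^{[m]}\sim2v_m\log n,$$
$$\frac{T_n^{[m]}-2c_m\log n}{\sqrt{\log n}}\xrightarrow{d}N(0,2v_m),\qquad 
\frac{K_n^{[m]}-2c_m\log n}{\sqrt{\log n}}\xrightarrow{d}N(0,2v_m-4c_m).\tag{1.1}$$

Our main result evaluates the constants for convexity. Put
$$w(t)={}_2F_1\bigl(\tfrac13,-\tfrac13;1;-t\bigr),\qquad c_*=\frac{3w'(1)}{w(1)},$$
$$I_*=\frac2{w(1)^2}\int_0^1\frac{w'(t)}{1-t}\Bigl(\frac{2c_*w(t)}{1+t}-3tw'(t)\Bigr)dt,\qquad v_*=6c_*-2c_*^2-\tfrac12-2I_* .$$

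**Theorem 1.2.** *We have $c_2=c_*$ and $v_2=v_*$.*

Numerically, $c_*\approx0.22057$ and $v_*\approx0.616$. The two solved cases compare as follows.

| Alternative | Centering | Limit variance of $T$ in (1.1) | Limit variance of $K$ in (1.1) |
|---|---|---|---|
| monotone (classical) | $\log n$ | $3$ | $1$ |
| convex | $0.4411\ldots\log n$ | $\approx1.232$ | $\approx0.350$ |

The statistical dimension of the cone of convex sequences is $2+\mathbb ET_n^{[2]}$. It equals the risk $\mathbb E\|\hat\theta-\theta\|^2$ of convex least squares at a linear truth. Both are therefore asymptotic to $2c_*\log n$.

Let $\tau_m(\cdot;x)$ be the template function of Hwang and Kuriki. It is the residual of $t\mapsto(x-t)_+^{m-1}/(m-1)!$ after projection in $L^2[0,1]$ on the polynomials of degree less than $m$.

**Corollary 1.1.** *The first limit in (1.1) also holds for the following statistics.*

1. *$T_n^{[m]}/\hat\sigma^2$ under $H_0$, where $\hat\sigma^2=n^{-1}\min_{H_0}\|y-\theta\|^2$. Here the errors are i.i.d., centered and nondegenerate, with $\mathbb E|Z_1|^p<\infty$ for some $p>2$.*
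2. *$\sup_g\bigl(\sum_ig(X_i)\bigr)_+^2/(n\int g^2)$, where $X_1,\dots,X_n$ are i.i.d. uniform on $[0,1]$. Here $g=(-1)^m\int\tau_m(\cdot;x)\nu(dx)$, and $\nu$ ranges over the probability measures on $[a_n,1-a_n]$, with $a_n=(\log n)^4/n$.*

We do not evaluate $c_m,v_m$ for $m\ge3$. Nor do we identify the lower-order terms, which matter for moderate $n$.

**Organization of the paper.** Section 2 reduces the problem to a stationary process and proves Theorem 1.1 and Corollary 1.1. Section 3 gives the exact joint density of the knots and slopes of a penalized convex fit to white noise. This density leads to a transfer operator. Section 4 computes its leading eigenvalue from a $2\times2$ Fuchsian system and proves Theorem 1.2. The density is derived in the Appendix.

### 1.2. A brief review of related literature

**Monotone alternatives.** The test goes back to Bartholomew (1959). Groeneboom (1983) described the concave majorant of Brownian motion. Groeneboom and Pyke (1983) obtained the normal limit, with mean $\log n$ and variance $3\log n$, for monotone densities.

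**Convex alternatives.** Guntuboyina and Sen (2015) bounded the statistical dimension by $O((\log n)^{5/4})$, and Bellec (2018) by $O(\log n)$. Groeneboom, Jongbloed and Wellner (2001) and Chen and Wellner (2016) characterized pointwise limits of the estimator implicitly, through integrated Gaussian processes. Kato and Kuriki (2013) computed the weights for cones of positive polynomials of low degree.

Asymptotic normality with *unspecified* centering and scaling is known. Goldstein, Nourdin and Peccati (2017, Theorem 2.1) consider the squared length $T$ of the projection of a standard normal vector on a nontrivial closed convex cone. They show that its standardized law is within $C/\sqrt{\mathbb ET}$ of $N(0,1)$ in total variation, with $C$ absolute. See also Han, Sen and Shen (2022). We use this theorem; our contribution is the centering and the scaling.

**Integrated Brownian motion.** Its positive excursions were studied by McKean (1963), Goldman (1971) and Groeneboom, Jongbloed and Wellner (1999). The exponent $5/2$ in Lemma A.1 appears in Burkhardt (1993). The proof of that lemma adapts the splitting at a minimum of Millar (1978) and the re-rooting idea of Vervaat (1979).

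## 2. The tests of order $m$

We write $X=\mathcal O(u)$ if $\|X\|_p\le C_pu$ for every $p<\infty$. Constants may depend on $m$.

### 2.1. The template functions and a stationary process

The covariance formula of Hwang and Kuriki (2024, Theorem 2.2) can be written, for $x\le y$, as
$$\langle\tau_m(\cdot;x),\tau_m(\cdot;y)\rangle=\int_0^p\frac{(p-t)^{m-1}(q-t)^{m-1}}{(m-1)!^2}\,dt,\qquad p=x(1-y),\quad q=y(1-x).$$
Put $s=\log\frac x{1-x}$, and let $e_s$ be $(-1)^m\tau_m(\cdot;x)$ normalized in $L^2$. Set $G(s)=\int e_s\,dW$, with $W$ a Brownian motion. The formula shows that $G$ has the law of the stationary process
$$\sqrt{2m-1}\,e^{-(m-1/2)s}\int_0^{e^s}(e^s-t)^{m-1}dW(t);\tag{2.1}$$
compare Lachal (2002). Its correlation function satisfies $0<\rho(s)\le Ce^{-|s|/2}$ and $1-\rho(s)\le C|s|$.

Expanding the power in (2.1) shows that $G$ is a linear function of an $m$-dimensional Ornstein–Uhlenbeck process. Hence the maximal correlation between its past and its future across a gap $u$ is at most $Ce^{-u/2}$.

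For a finite positive measure $\nu$, write $|\nu|$ for its mass and $\|\nu\|^2=\iint\rho(s-s')\,d\nu\,d\nu$. For a compact interval $J$, define
$$T(J)=\max_{\nu\text{ on }J}\Bigl\{2\int G\,d\nu-\|\nu\|^2\Bigr\}=\sup_{\nu\ne0}\frac{(\int G\,d\nu)_+^2}{\|\nu\|^2}.$$
Let $M_j=\sup_{[j,j+1]}|G|$. The maximizer $\nu_J$ satisfies $\rho*\nu_J=G$ on its support. Since $\rho>0$, we obtain
$$\nu_J([j,j+1])\le CM_j,\qquad |\nu|\le C\sqrt{1+|J|}\,\|\nu\|\quad\text{for every }\nu\text{ on }J.\tag{2.2}$$

**Lemma 2.1.** *There are $c_m>0$ and $v_m$ such that $T_L=T([0,L])$ satisfies*
$$\mathbb ET_L=c_mL+O(1),\qquad T_L-\mathbb ET_L=\mathcal O(\sqrt{1+L}),\qquad L^{-1}\operatorname{Var}T_L\to v_m.$$

*Proof.* Positivity of $\rho$ makes $T$ subadditive. Testing with $\nu_{[a,b]}+\nu_{[b,c]}$ and using (2.2) gives
$$0\le T([a,b])+T([b,c])-T([a,c])\le C\sum_{i,j\ge0}e^{-(i+j)/2}M_{b-i-1}M_{b+j}=\mathcal O(1).\tag{2.3}$$
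This proves the formula for the mean. Testing with $u\sum_{0\le j\le L}G(j)_+\delta_j$ gives $c_m\ge u-Cu^2$, so $c_m>0$.

The variable $\sqrt{T_L}$ is the positive part of a supremum of standard normal variables. Gaussian concentration gives the second claim.

Let $V(L)=\operatorname{Var}T_L$. Take two adjacent intervals of total length $L\ge2$. From one of them, remove the points within $2\log L$ of the other. This changes its statistic by $\mathcal O(\log L)$, and the two remaining statistics have covariance $O(1)$. With (2.3), it follows that
$$V(a+b)=V(a)+V(b)+O\bigl((1+a+b)^{2/3}\bigr).$$
So $V(L)/L$ converges, by the almost-subadditive lemma of de Bruijn and Erdős (1952). ∎

### 2.2. The statistic in terms of the process

**Lemma 2.2.** *Fix $A\ge4$, and let $r=\lceil(\log n)^A\rceil$ and $J_n=\{s:r/n\le x\le1-r/n\}$. Under $H_0$ with standard normal errors, there is a coupling with*
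$$T_n^{[m]}=T(J_n)+\mathcal O\bigl((\log\log n)^2\bigr).$$

*Proof.* Modulo polynomials of degree less than $m$, the cone $H_1$ is generated by the sequences $i\mapsto\binom{i-j+m-1}{m-1}1_{\{i\ge j\}}$, $m<j\le n$. Let $e_j^n$ be their normalized residuals. Then $T_n^{[m]}$ is defined like $T(J)$, with the $e_j^n$ in place of the $e_s$.

These vectors have nonnegative inner products. Indeed, by the Cauchy–Binet formula, the inner product of the residuals of $f$ and $g$ is a positive multiple of
$$\sum_{i_0<\dots<i_m}f[i_0,\dots,i_m]\,g[i_0,\dots,i_m]\prod_{a<b}(i_b-i_a)^2,$$
and the divided differences of a sequence in $H_1$ are nonnegative. The statistic is thus monotone and subadditive in the set of generators.

Embed $\mathbb R^n$ isometrically in $L^2[0,1]$ as step functions, and take the $Z_i$ to be the normalized increments of $W$. Put $j'=\min(j,n-j)$. For $j'$ larger than a constant,
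$$\|e_j^n-e_s\|\le C/\sqrt{j'}\qquad\text{if }|x-j/n|\le1/n.\tag{2.4}$$
To see this, subtract a polynomial if necessary, so that both truncated powers live on the shorter side of the knot. Their norms are then comparable with those of their residuals, and they agree up to a relative error $O(j'^{-1/2})$. The discrete and continuous polynomial projections differ by $O(1/n)$ in norm.

By (2.4), the generators with $j'<r$ fall into $O(\log r)$ groups within which all inner products are at least $\frac12$. Each group contributes at most $2\max_j\langle Z,e_j^n\rangle^2=\mathcal O(\log r)$. Removing these generators therefore costs $\mathcal O(\log^2r)$.

Match the other generators with $J_n$ by $j=\lceil nx\rceil$. By (2.2) and (2.4), this changes $\|\nu\|$ by a factor $1+O(\sqrt{\log n/r})$. Dudley's bound on each cell and a union bound give
$$\sup_{J_n}|\langle Z,e_j^n\rangle-G(s)|=\mathcal O(\sqrt{\log n/r}).$$
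The square roots of the two statistics thus differ by $\mathcal O(r^{-1/2}\log n)$, and the statistics by $\mathcal O(1)$. ∎

*Proof of Theorem 1.1.* Since $|J_n|=2\log n+O(\log\log n)$, the lemmas give the mean and variance of $T=T_n^{[m]}$. The conditional $\chi^2$ law gives $\mathbb EK=\mathbb ET$ and $\operatorname{Var}T=\operatorname{Var}K+2\mathbb ET$. In particular $v_m\ge2c_m$. The theorem of Goldstein, Nourdin and Peccati now gives the first limit in (1.1).

We have $K/\log n\to2c_m$ in probability. Conditioning on $K$, the characteristic function of the normalized $T$ is that of the normalized $K$ times $e^{-2c_mt^2}$, up to $o(1)$. This gives the second limit. ∎

*Proof of Corollary 1.1.* We use the couplings of Komlós, Major and Tusnády (1975, 1976) and Major (1976).

For (1), assume unit variance. The $j$-th partial sum can be coupled with that of a Gaussian sequence $Z'$ with almost sure error $o(j^{1/p})$. Do this for each half of the sample, starting from its outer end. Summation by parts gives
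$$|\langle Z-Z',e_j^n\rangle|\le\Xi\,(1+j')^{1/p-1/2}\quad\text{for all }j,\qquad\Xi=O_P(1).$$
For $A$ large, the proof of Lemma 2.2 then holds in probability. Also, $\hat\sigma^2-1=O_P(n^{-a})$ for some $a>0$.

For (2), couple the empirical process with a Brownian bridge, with uniform error $O_P(n^{-1/2}\log n)$. The total variation of $e_s$ is $O((x(1-x))^{-1/2})$. Thus $n^{-1/2}\sum_ie_s(X_i)=G(s)+O_P(1/\log n)$ uniformly on the trimmed interval $J$. By (2.2), the statistic equals $T(J)+O_P(1)$. Now use (2.3) and Lemma 2.2. ∎

## 3. The knots of the convex fit

From now on $m=2$. We replace the ends of $[0,L]$ by a penalty for which the law of the fit is exact.

### 3.1. A penalized problem

On $(0,\infty)$, put
$$h_x(t)=(x-t)_+,\qquad h_\mu=\int h_x\,\mu(dx),\qquad I(x)=\int h_x\,dW.$$
For $\varepsilon=e^{-L/2}$, let
$$Y(x)=x+\tfrac12\varepsilon x^2-I(x).$$
Let $\mu\ge0$ minimize $\frac12\|h_\mu\|^2+\int Y\,d\mu$. Only the set $\{Y\le0\}$ can carry mass, and it is almost surely compact in $(0,\infty)$. So the minimizer exists, and it is unique by strict convexity. It is characterized by
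$$Y(x)+\langle h_x,h_\mu\rangle\ge0,\quad\text{with equality on the support of }\mu.\tag{3.1}$$

Put $f=\varepsilon+h_\mu$. Let $x_*$ be the largest point of the support of $\mu$, with $x_*=0$ if $\mu=0$, and define
$$\mathcal E_L=\int_0^{x_*}f(t)^2dt.$$

To return to Section 2, set $x=e^s$ and $G(s)=\sqrt3\,x^{-3/2}I(x)$. The measure $\nu=x^{3/2}\mu/\sqrt3$ maximizes $2\int(G-d)\,d\nu-\|\nu\|^2$, where
$$d(s)=\sqrt3\bigl(e^{-s/2}+\tfrac12e^{(s-L)/2}\bigr).$$
As in (2.2),
$$\nu([j,j+1])\le CM_j\,1\bigl\{M_j\ge\min\nolimits_{[j,j+1]}d\bigr\}.\tag{3.2}$$
The same bound holds if $\mu$ is restricted to a grid. It also shows that $\mathbb P(\mu\ne0)$ decays faster than any power of $1/\varepsilon$ as $\varepsilon\to\infty$.

**Lemma 3.1.** *For $L\ge0$, $\mathcal E_L=T_L+\mathcal O(1)$ and $\mathbb P(\mu=0)=O((1+L)^{-2})$.*

*Proof.* The penalized maximum equals $\|h_\mu\|^2$. It lies between
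$$T_L-2\int d(s)\,\nu_{[0,L]}(ds)\qquad\text{and}\qquad T_L+2\int_{[0,L]^c}G\,d\nu .$$
Both integrals are $\mathcal O(1)$, by (2.2) and (3.2). Next,
$$\mathcal E_L-\|h_\mu\|^2=\varepsilon\int x^2d\mu+\varepsilon^2x_*.$$
This is $\mathcal O(1)$ by (3.2), because $d\le G$ on the support of $\nu$. The last claim follows from Lemma 2.1 and Markov's inequality. ∎

### 3.2. The exact density

Write
$$M(\Delta)=\begin{pmatrix}\Delta/3&\Delta^2/12\\1&\Delta/3\end{pmatrix},\qquad \mathbf e=\begin{pmatrix}1\\0\end{pmatrix}.$$

**Theorem 3.1.** *Almost surely, $\mu$ consists of finitely many atoms $x_1<\dots<x_k$. Put $x_0=0$ and $\Delta_i=x_i-x_{i-1}$, and let $-\sigma_i$ be the slope of $f$ on $(x_{i-1},x_i)$. On the event that there are $k\ge1$ atoms, $(\Delta_i,\sigma_i)_{i\le k}$ has the density*
$$\sqrt\varepsilon\,\Delta_1^{-1/4}\ell(\Delta_1^{-1/2})\,e^{-f(0)-\mathcal E_L/2}\;\frac{\mathbf e^{\top}M(\Delta_1)\cdots M(\Delta_k)\mathbf e}{\prod_{2\le i\le k}\sqrt{2\pi\Delta_i}}\tag{3.3}$$
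*on $\{\Delta_i>0,\ \sigma_1>\dots>\sigma_k>0\}$. The function $\ell$ depends neither on $k$ nor on $\varepsilon$, and $0\le\ell(u)\le C\min(\sqrt u,e^{-u})$.*

The proof is in the Appendix.

### 3.3. Moment generating function

For $z>0$ and real $\lambda$ with $|\lambda|<\frac18$, put $\alpha=2\lambda-\frac12$ and
$$\Psi(\lambda,z)=\int_{-\infty}^\infty e^{-\lambda L}\,\mathbb E\bigl[e^{\frac12(1-z^{-2})\mathcal E_L};\ \mu\ne0\bigr]dL.$$
For $\mathbf F=(A,B)^\top$, define the transfer operator
$$(\mathcal K\mathbf F)(f,\sigma)=\int_0^\sigma d\sigma'\int_0^{f/\sigma'}\frac{d\Delta}{\sqrt{2\pi\Delta}}\,e^{-(f^3-f'^3)/(6\sigma')}M(\Delta)\mathbf F(f',\sigma'),\qquad f'=f-\sigma'\Delta.\tag{3.4}$$
It preserves the functions of the form
$$A=f^\alpha\mathsf a(\xi),\qquad B=f^{\alpha+2}\mathsf b(\xi),\qquad\xi=f^3/(6\sigma).\tag{3.5}$$
Let $\mathcal K_\lambda$ be its action on $(\mathsf a,\mathsf b)$. We use the Banach lattice $\mathcal B$ of continuous pairs with
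$$\mathsf a=o(\xi^{-1/12}+\xi^{1/12}),\qquad \mathsf b=o(\xi^{-2/3}+\xi^{1/12})$$
at $0$ and at $\infty$, under the corresponding weighted supremum norm.

**Lemma 3.2.** *There is a function $\Lambda$, analytic near $1$, with $\Lambda(1)=0$ and the following properties.*

1. *For real $(\lambda,z)$ near $(0,1)$, $1/z$ is an eigenvalue of $\mathcal K_\lambda$ if and only if $\lambda=\Lambda(z)$.*
2. *$\Psi(\lambda,z)\sim1/(\lambda-\Lambda(z))$ as $(\lambda,z)\to(0,1)$ with $\lambda>\Lambda(z)$.*

*Proof.* With $y=6\xi'(1-r)$, formula (3.4) becomes
$$\mathcal K_\lambda\binom{\mathsf a}{\mathsf b}(\xi)=\int_\xi^\infty\frac{d\xi'}{\xi'}\int_0^1\frac{r^\alpha e^{-\xi'(1-r^3)}}{\sqrt{2\pi y}}\begin{pmatrix}y/3&r^2y^2/12\\1&r^2y/3\end{pmatrix}\binom{\mathsf a}{\mathsf b}(r^3\xi')\,dr.$$
On the unit ball of $\mathcal B$, the inner integral converges because $\alpha>-\frac34$. For $\xi'\le1$ its components are $O(\xi'^{5/12})$ and $O(\xi'^{-7/12})$. For $\xi'\ge1$ both are $O(\xi'^{-11/12})$. The images are therefore $O(1)$ and $O(1+\xi^{-7/12})$, with locally bounded derivatives. Hence $\mathcal K_\lambda$ is compact, and it is analytic in $\lambda$.

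Its kernel is strictly positive, so it is irreducible. The spectral radius $R(\lambda)$ of a compact irreducible positive operator is a positive, algebraically simple eigenvalue, with strictly positive eigenvector and eigenfunctional (Schaefer, 1974, V.5; de Pagter, 1986). In particular $R$ is analytic.

Insert (3.3) in $\Psi$, and rescale $f$, $\varepsilon$ and the slopes by $z$. Tonelli's theorem gives
$$\Psi(\lambda,z)=2z^{\alpha+1}\sum_{k\ge1}z^k\,\mathfrak l\bigl(\mathcal K^{k-1}(f^\alpha\mathbf e)\bigr),$$
where the first segment contributes the positive functional
$$\mathfrak l(\mathbf F)=\iiint\Delta^{-1/4}\ell(\Delta^{-1/2})\,e^{-z(f+\sigma\Delta)-\frac12\int_0^\Delta(f+\sigma t)^2dt}\,\mathbf e^\top M(\Delta)\mathbf F(f,\sigma)\,df\,d\sigma\,d\Delta.$$
Rescaling $f$ by $\Delta^{-1/2}$ and $\sigma$ by $\Delta^{-3/2}$ bounds its norm on $\mathcal B$ by $C\int\Delta^{-1-\lambda}\ell(\Delta^{-1/2})\,d\Delta<\infty$. The functional is continuous in $(\lambda,z)$, and it is nonzero since $\Psi>0$.

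It follows that $\Psi<\infty$ exactly when $zR(\lambda)<1$. By Lemma 3.1 and the decay noted after (3.2), $\Psi(\lambda,1)=1/\lambda+O(1)$ for $\lambda>0$, while $\Psi(0,1)=\infty$. Thus $R(0)=1$.

Near $(0,1)$, the only eigenvalue close to $1$ is $R(\lambda)$. Where $\Psi$ is finite, it equals $H(\lambda,z)/(1-zR(\lambda))$, with $H$ continuous and positive at $(0,1)$. The case $z=1$ gives $R'(0)=-H(0,1)\ne0$. Both claims follow on defining $\Lambda$ by $zR(\Lambda(z))=1$. ∎

## 4. The leading eigenvalue

### 4.1. A Fuchsian system

For $(\lambda,z)$ near $(0,1)$, put
$$\delta=\tfrac43\lambda,\qquad\beta=3+4\lambda,\qquad\kappa=\frac{\beta+2-z^2}{\beta+z^2}.$$
Consider, for $\mathbf u=(a,b)^\top$, the system
$$3t(t^2-1)\,\mathbf u'=Q(t)\mathbf u,\qquad Q(t)=\begin{pmatrix}-t^2+z\kappa t-4\lambda&zt+2-\beta\kappa\\(2-\kappa)t^2-zt&t^2-z\kappa t\end{pmatrix}.\tag{4.1}$$
Its singular points $0,\pm1,\infty$ are regular. It has a unique Frobenius solution $\mathbf u_0=t^\delta(\mathbf e+O(t))$ at $0$, which is analytic in $(\lambda,z)$.

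**Theorem 4.1.** *If $(\lambda,z)$ is real and close to $(0,1)$, and $\mathbf u_0$ is holomorphic at $t=1$, then $\lambda=\Lambda(z)$.*

*Proof.* We turn $\mathbf u_0$ into an eigenfunction of $\mathcal K_\lambda$.

*A second-order system.* Direct expansion gives
$$\operatorname{tr}Q=-3\delta,\qquad\det Q=t(t^2-1)(3z\kappa-2z-t).$$
The definition of $\kappa$ is used only for the coefficient of $t^2$. By the Cayley–Hamilton theorem,
$$\bigl(t(t^2-1)\mathbf u'\bigr)'+\delta\mathbf u'=\tfrac19\bigl(3Q'+t+2z-3z\kappa\bigr)\mathbf u.$$
From the second row subtract $2(t^2-1)b'$, as given by (4.1). With $\vartheta=t\,d/dt$, the result is
$$\begin{aligned}t(\vartheta+\tfrac13)(\vartheta+\tfrac53)a-\bigl((\vartheta-\delta)a\bigr)'&=\tfrac z9(2a+3b),\\ t(\vartheta^2-\tfrac19)b-\bigl((\vartheta-\delta-2)b\bigr)'&=\tfrac z9(3a+2b).\end{aligned}\tag{4.2}$$

*A first transform.* By assumption, $\mathbf u_0$ is holomorphic in $|\arg t|<\pi$. It has polynomial growth at infinity. For $|\arg p|<2\pi/3$ and $\kappa_0=3/\sqrt8$, define
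$$(\mathcal L\phi)(p)=p^{-1/2}\int_0^\infty e^{-u}\phi(\kappa_0up^{-3/2})\,du.$$
Differentiation and integration by parts give
$$\mathcal L\vartheta\phi=-\tfrac23\bigl(p\partial_p+\tfrac12\bigr)\mathcal L\phi,\qquad\mathcal L(t\phi)=\kappa_0p^{-3/2}\mathcal L(\vartheta+1)\phi,\qquad\mathcal L\phi'=\kappa_0^{-1}p^{3/2}\mathcal L\phi.$$
The last rule requires $\phi(0)=0$. It applies in (4.2), since $(\vartheta-\delta)a$ and $(\vartheta-\delta-2)b$ are $O(t^{1+\delta})$. Using $\alpha=\frac32\delta-\frac12$, we find that $\hat A=\mathcal La$ and $\hat B=4p\,\mathcal Lb$ satisfy
$$\begin{aligned}\tfrac13(p\partial_p+\alpha+1)\hat A-\tfrac16\partial_p^3\hat A&=\tfrac z{\sqrt2}\bigl(\tfrac16p^{-3/2}\hat A+\tfrac1{16}p^{-5/2}\hat B\bigr),\\ \tfrac13(p\partial_p+\alpha+3)\hat B-\tfrac16\partial_p^3\hat B&=\tfrac z{\sqrt2}\bigl(p^{-1/2}\hat A+\tfrac16p^{-3/2}\hat B\bigr).\end{aligned}\tag{4.3}$$

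*Laplace inversion.* In $|\arg p|\le3\pi/5$ we have $\hat A=O(|p|^{-\alpha-1})$ and $\hat B=O(|p|^{-\alpha-3/2})$ at infinity. At $0$, both grow at most like a power of $1/|p|$. Inversion along a Hankel contour in this sector shows that they are the Laplace transforms of smooth functions $A_1(f),B_1(f)$ of polynomial growth. At $0$, $A_1=O(f^\alpha)$ and $B_1=O(f^{\alpha+1/2})$. The same bounds hold after applying $f\partial_f$. Put
$$\mathbf F(f,\sigma)=e^{-f^3/(6\sigma)}\bigl(\sigma^{\alpha/3}A_1(f\sigma^{-1/3}),\ \sigma^{(\alpha+2)/3}B_1(f\sigma^{-1/3})\bigr)^\top.$$
This has the form (3.5) and defines a nonzero element of $\mathcal B$.

The left side of (4.3) is the Laplace transform of $e^{f^3/6}\partial_\sigma\mathbf F(f,1)$. The matrix on the right is $z$ times the Laplace transform of $M(\Delta)/\sqrt{2\pi\Delta}$. Hence $\partial_\sigma\mathbf F=z\,\partial_\sigma\mathcal K\mathbf F$ at $\sigma=1$, and everywhere by homogeneity. Both $\mathbf F$ and $\mathcal K\mathbf F$ vanish as $\sigma\downarrow0$. So $\mathbf F=z\mathcal K\mathbf F$, and Lemma 3.2 applies. ∎

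### 4.2. Expansion of the eigenvalue

**Theorem 4.2.** *As $\eta\to0$,*
$$\Lambda(1+\eta)=c_*\eta+\bigl(\tfrac32c_*-c_*^2-I_*-\tfrac14\bigr)\eta^2+O(\eta^3).$$

*Proof.* At $(\lambda,z)=(0,1)$, the matrix $Q$ is divisible by $t-1$, and (4.1) reads
$$3t(a+b)'=b,\qquad3(1+t)b'=a+b.\tag{4.4}$$
Thus $a+b$ solves the hypergeometric equation $9(1+t)(tw')'=w$. For $\mathbf u_0$ we get $a+b=w$ and $b=3tw'$. The equation also shows that $w$ is positive and increasing on $[0,1]$.

For $z=1+\eta$ and general $\lambda$,
$$Q(1)=\frac1{\beta+z^2}\binom{\beta+z}{\eta}\bigl(-4\lambda-\eta^2,\ \ 4\eta+\eta^2-4\lambda\bigr).$$
Introduce a parameter $\gamma$ and set
$$\lambda=\gamma\eta+\tfrac14(2\gamma-1)\eta^2.\tag{4.5}$$
Then $Q(1)(1-\gamma,\gamma)^\top=0$. For small $\eta$, the matrices $j-Q(1)/6$ are invertible for all $j\ge1$. So (4.1) has a solution $\mathbf u_1$, holomorphic at $1$, with $\mathbf u_1(1)=(1-\gamma,\gamma)^\top$. It is analytic in $(\eta,\gamma)$.

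At $\eta=0$, the determinant $\det(\mathbf u_0,\mathbf u_1)(\frac12)$ is a nonzero multiple of $\gamma-c_*$. The implicit function theorem gives an analytic $\gamma(\eta)$, with $\gamma(0)=c_*$, for which $\mathbf u_0$ and $\mathbf u_1$ are proportional. By Theorem 4.1, (4.5) then equals $\Lambda(1+\eta)$.

It remains to find $\gamma'(0)$. The ratio $g=b/(a+b)$ is analytic in $(t,\eta)$ for $t\in[0,1]$ and small $\eta$, with $g(0)=0$ and $g(1)=\gamma$. Since $\kappa=1-\eta+O(\eta^2)$ and $\lambda=c_*\eta+O(\eta^2)$, equation (4.1) gives, for $0<t<1$,
$$3g'=\frac1{1+t}-\frac{g^2}t+\eta\Bigl[\frac{1-2g}{1+t}+\frac{g^2}t+\frac{2g}{t(1-t)}\Bigl(g-\frac{2c_*}{1+t}\Bigr)\Bigr]+O(\eta^2).$$
Let $g_1=\partial_\eta g|_{\eta=0}$, and write $b=3tw'$. Linearizing and using (4.4), we get
$$(w^2g_1)'=(wb)'-(b^2)'-\frac{2w'}{1-t}\Bigl(\frac{2c_*w}{1+t}-b\Bigr).$$
Integration over $[0,1]$ gives $\gamma'(0)=c_*-c_*^2-I_*$. Now substitute in (4.5). ∎

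### 4.3. Proof of Theorem 1.2

Put $z=(1-2\zeta)^{-1/2}$. By Theorem 4.2,
$$\Lambda(z)=c_*\zeta+\tfrac12v_*\zeta^2+O(\zeta^3).$$
Let $L$ be an independent exponential variable with rate $h$, and put $X_h=\sqrt h\,(\mathcal E_L-c_*L)$.

The contribution of $L<0$ to $\Psi$ increases with $\lambda$ and $z$, and it is finite at some point with $\lambda>0$ and $z>1$. It is therefore bounded near $(0,1)$. Take $\zeta=t\sqrt h$ with $|t|$ small. As $h\downarrow0$, Lemma 3.2 gives
$$\mathbb E[e^{tX_h};\mu\ne0]=h\Psi(h+c_*\zeta,z)+O(h)\longrightarrow\frac1{1-v_*t^2/2}.$$
Convergence of moment generating functions near $0$ implies $\mathbb E[X_h^2;\mu\ne0]\to v_*$. By Lemma 3.1, $\mathbb E[X_h^2;\mu=0]=O(h)$. Hence $\mathbb EX_h^2\to v_*$.

On the other hand, Lemmas 2.1 and 3.1 give, for deterministic $L\to\infty$,
$$\mathbb E\mathcal E_L=c_2L+O(1),\qquad\operatorname{Var}\mathcal E_L\sim v_2L.$$
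If $c_2\ne c_*$, then $\mathbb EX_h^2\to\infty$. So $c_2=c_*$, and then $\mathbb EX_h^2\to v_2$. Thus $v_2=v_*$. ∎

## Appendix: Proof of Theorem 3.1

### A.1. Integrated Brownian motion at its minimum

Let $V$ be a Brownian motion and $X'=V$. For $\mathsf z=(x,v)$, write $\bar{\mathsf z}=(x,-v)$. Let $p_t^+$ be the transition density of $(X,V)$ killed when $X$ leaves $(0,\infty)$. It is bounded for each $t$, and $p_t^+(\mathsf z,\mathsf z')=p_t^+(\bar{\mathsf z}',\bar{\mathsf z})$.

**Lemma A.1.** *There are bounded functions $q_t\ge0$, $t>0$, vanishing for $x\le0$, with the following properties.*

1. *$q_{t+s}=q_tp_s^+$ and $q_t(x,v)=t^{-9/4}q_1(xt^{-3/2},vt^{-1/2})$. Also $\int q_te^{c|v|}<\infty$ for all $c$.*
2. *Let $\tau$ be the minimizer of $X$ on $[0,T]$. For almost every starting point $(x,v)$, the density of $(\tau,X_\tau,X_T,V_T)$ at $(t,y,x',v')$, on $\{0<\tau<T\}$, is $q_t(x-y,-v)\,q_{T-t}(x'-y,v')$.*
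3. *$\int q_s(\mathsf z)q_t(\bar{\mathsf z})\,d\mathsf z=(2\pi)^{-1/2}(s+t)^{-5/2}$.*

*Proof.* The minimizer is almost surely unique. The process $(X_t-\min_{[0,t]}X,V_t)$ is strong Markov. The point $(0,0)$ is regular for itself, since $X$ started at rest changes sign immediately. Let $\mathbf n$ be the Itô excursion measure at this point. Let $\mathbf n_t$ be the finite nonzero measure of the initial pieces of length $t$ whose first coordinate is positive on $(0,t]$.

Give $V_0$ Lebesgue measure. An interior minimizer is the start of such a piece of length $T-\tau$. By the compensation formula, the joint law of $\tau$ and the two paths $X_{\tau\mp\cdot}-X_\tau$ has the form $\pi(dt,\cdot)\otimes\mathbf n_{T-t}$, with $\pi$ independent of $T$.

This law is invariant under time reversal. It therefore equals $\pi_0(dt)\,\mathbf n_t\otimes\mathbf n_{T-t}$, where $\pi_0$ is invariant under $t\mapsto T-t$ on $(0,T)$ for every $T$. So $\pi_0$ is a multiple of Lebesgue measure, and we normalize $\mathbf n$ to make it $dt$.

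Let $q_t$ be the density of the endpoint under $\mathbf n_t$. This gives (2) and $q_{t+s}=q_tp_s^+$. Scaling time by $r$ multiplies the measure of $V_0$ by $r^{1/2}$ and $dt$ by $r$. Hence it multiplies $\mathbf n$ by $r^{-1/4}$, which is the scaling in (1). On $\{0<\tau<T\}$, both $|V_0|$ and $|V_T|$ are at most the range of $V$. This gives the exponential moments.

By duality, the integral in (3) is a function $N(s+t)$. With $V_0$ as above, $(X_T-X_0,V_T-V_0)$ has the density $T^{-1}(2\pi T)^{-1/2}e^{-u^2/(2T)}$ at $(y,u)$. The part due to $\{0<\tau<T\}$ is the continuous function
$$\int_0^T\!\!\iint q_t(x,-v)\,q_{T-t}(x+y,v+u)\,dx\,dv\,dt.$$
Given $(y,u)=(0,0)$, we have $X_0=X_T$ and $V_0=V_T\ne0$, so the path goes strictly below its endpoints. Changing $(y,u)$ adds a polynomial that tends to $0$ with $(y,u)$. The conditional probability of an interior minimum therefore tends to $1$. Hence $TN(T)=T^{-1}(2\pi T)^{-1/2}$. ∎

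### A.2. The number of knots

Let $\mu_n$ solve the problem of Section 3.1 on the grid $D_n=2^{-n}\mathbb Z\cap(0,n]$. By compactness and uniqueness, $\mu_n\to\mu$ weakly, almost surely. Let $k_n$ and $k$ be the sizes of their supports. We must show that knots do not merge in the limit.

**Lemma A.2.** *We have $\mathbb Ek<\infty$ and $\mathbb P(k_n=k)\to1$.*

*Proof.* Let $\tilde\mu$ be $\mu$ or $\mu_n$, and suppose that its support has an almost surely finite size $\tilde k$. We claim that
$$\mathbb E\tilde k=\mathbb E\int I\,d\tilde\mu.\tag{A.1}$$
On a grid this is the degrees-of-freedom identity of Meyer and Woodroofe (2000).

Let $\mathcal C$ be the set of $x$ for which
$$\liminf_{y\to0}y^{-2}\bigl(Y(x+y)-Y(x)-yY'(x)\bigr)>-\infty.$$
By scaling and the zero-one law, a fixed $x$ is almost surely not in $\mathcal C$. So $\mathcal C$ is almost surely Lebesgue null. It is unchanged if a $C^2$ function is added to $Y$. By (3.1), it contains the support of $\mu$.

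Let $(\phi_j)$ be an orthonormal basis of $L^2(0,\infty)$ consisting of continuous functions with compact support. Replace $dW$ by $dW+s\phi_j\,dt$, and call the solution $\tilde\mu_s$. The map $s\mapsto h_{\tilde\mu_s}$ is $1$-Lipschitz in $L^2$, as is every proximal map.

At distinct knots and positive weights, $(x_i,a_i)_i\mapsto\sum a_ih_{x_i}$ is a $C^1$ immersion into $L^2$. Also, $\tilde\mu_s$ is weakly continuous in $s$. So on each set $\{s:\tilde k=\text{const}\}$, the knots and weights are locally Lipschitz in $s$. The knots take values in the null set $\mathcal C\cup D_n$, and hence their derivatives vanish almost everywhere on that set.

Thus, for almost every $s$, the derivative $\partial_sh_{\tilde\mu_s}$ lies in the span of the $h_{x_i}$. At a fixed knot $x_i$, the left side of (3.1) is minimal as a function of $s$. So $\langle h_{x_i},\partial_sh_{\tilde\mu_s}-\phi_j\rangle=0$. The derivative is therefore $\Pi\phi_j$, where $\Pi$ is the orthogonal projection on that span. Gaussian integration by parts gives
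$$\mathbb E\Bigl[\langle h_{\tilde\mu},\phi_j\rangle\int\phi_j\,dW\Bigr]=\mathbb E\|\Pi\phi_j\|^2.$$
Sum over $j$. The expansion of $I$ in this basis converges in mean square in the supremum norm on compact sets, and (3.2) controls the tails. This proves (A.1).

By (A.1), (3.2) and dominated convergence, $\mathbb Ek_n\to\mathbb E\int I\,d\mu<\infty$. Since $k\le\liminf k_n$, Fatou's lemma gives $\mathbb Ek<\infty$. Then (A.1) applies to $\mu$, so $\mathbb Ek_n\to\mathbb Ek$. Together with $\liminf k_n\ge k$, this implies $\mathbb E|k_n-k|\to0$. ∎

### A.3. Passage to the limit

For $S=\{x_1<\dots<x_k\}\subset D_n$, let $\Gamma_S=(\langle h_{x_i},h_{x_j}\rangle)$. This is the covariance matrix of $Y_S=(Y(x_i))$. By (3.1), $\mu_n=\sum a_i\delta_{x_i}$ with all $a_i>0$ exactly when
$$Y_S=-\Gamma_Sa\qquad\text{and}\qquad Y(x)+\sum_ia_i\langle h_x,h_{x_i}\rangle\ge0\ \text{ on }D_n.$$
Gaussian conditioning shows that this event has the following density in $a$:
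$$\det\Gamma_S\;e^{-\frac12a^\top\Gamma_Sa-\sum_ia_i(x_i+\varepsilon x_i^2/2)}\,N_n(S).\tag{A.2}$$
Here $N_n(S)$ is the density of $Y_S$ at $0$ times $\mathbb P(Y\ge0\text{ on }D_n\mid Y_S=0)$.

*Convergence of $N_n$.* Fix disjoint compact intervals $J_1<\dots<J_k$ in $(0,\infty)$. Let $\psi$ be continuous, with compact support in the interior of $\prod J_i$. Choose smooth functions $\chi_i$, compactly supported in $(0,\infty)$, with $\chi_i=\delta_{ij}$ on $J_j$. These are Cameron–Martin directions. We can thus write $Y=Y^\circ+\sum\xi_i\chi_i$, where $\xi$ is independent of $Y^\circ$ and has a Gaussian density $\varphi$.

Let $m_i$ and $\tau_i$ be the minimum and the minimizer of $Y^\circ$ on $J_i$. Define
$$H(y)=\mathbb E\Bigl[\varphi(y-m)\,\psi(\tau);\ Y^\circ+\sum_i(y_i-m_i)\chi_i>0\text{ on }(0,\infty)\setminus\bigcup_iJ_i\Bigr].$$
The sum $\sum_SN_n(S)\psi(S)$ is the same expression at $y=0$, with the minima and the constraint taken on $D_n$.

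The minimizers are almost surely unique. Moreover, with probability one the path at $y=0$ does not have minimum exactly $0$ on a given compact interval outside $\bigcup J_i$. This follows by shifting along a bump supported outside $\bigcup J_i$. Near $0$ and near $\infty$ the path is positive. By bounded convergence, $H$ is continuous at $0$ and $\sum_SN_n(S)\psi(S)\to H(0)$.

*Evaluation of $H(0)$.* The function $H$ is the density of the minima of $Y$ on the $J_i$, weighted by $\psi(\tau)$ and by positivity elsewhere. Remove the drift $\frac12\varepsilon x^2$ up to the right end of $J_k$ by Girsanov's formula. Then use the Markov property at the ends of the $J_i$, and Lemma A.1(2) on each $J_i$. Translations are continuous in $L^1$ and $p_t^+$ is bounded, so we may let $y\to0$. We find that $H(0)$ is the integral of $\psi(x_1,\dots,x_k)$ against the product of the following factors.

- Between consecutive knots, Lemma A.1(1) and (3) give $(2\pi)^{-1/2}\Delta_i^{-5/2}$.
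- Before the first knot, scaling gives $\Delta_1^{-9/4}\ell_0(\Delta_1^{-1/2})$, where $\ell_0(u)=\int p_{1/2}^+((0,u),\mathsf z)\,q_{1/2}(\bar{\mathsf z})\,d\mathsf z$.
- After the last knot, the factor is
$$e^{-\varepsilon-\varepsilon^2x_k/2}\int q_t(\mathsf z)\,e^{\varepsilon v-\varepsilon^2t/2}\,\pi_\varepsilon(\mathsf z)\,d\mathsf z.$$
Here $\pi_\varepsilon(\mathsf z)$ is the probability that the drifted process started at $\mathsf z$ stays positive forever. By the Markov property, the integral does not depend on $t$. Taking $t=\varepsilon^{-2}$ shows that it equals $\omega\sqrt\varepsilon$ for a finite constant $\omega$.

Put $\ell=\omega\ell_0$. The exponential moments of $q_{1/2}$ and the Gaussian bound on $p^+_{1/2}$ give $\ell(u)\le Ce^{-u}$. Started at $(0,u)$, the process $X$ stays positive until time $\frac12$ with probability $O(\sqrt u)$ (McKean, 1963; Goldman, 1971). Hence $\ell(u)\le C\sqrt u$.

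By Lemma A.2, the density of the knots and weights of $\mu$ is (A.2) with $N_n(S)$ replaced by this product. The exponents add up to $-f(0)-\frac12\mathcal E_L$. The change of variables from $(x,a)$ to $(\Delta,\sigma)$ has Jacobian $1$.

*The determinant.* Express the $h_{x_i}$ in the basis of hat functions at $x_0,\dots,x_{k-1}$. The change of basis is triangular, with diagonal entries $\Delta_i$. Thus $\det\Gamma_S=D\prod\Delta_i^2$, where $D$ is the Gram determinant of the hat functions.

Let $D'$ be the same determinant without the leftmost node. Adding an interval of length $\Delta$ on the left adds the block $\frac\Delta6\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ to the Gram matrix. This sends $(D,D')^\top$ to $M(\Delta)(D,D')^\top$. For a single interval, $(D,D')^\top=M(\Delta)\mathbf e$. Therefore $D=\mathbf e^\top M(\Delta_1)\cdots M(\Delta_k)\mathbf e$, which proves (3.3). ∎
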